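\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Regret of Sign-Based Online Learning for Gradient Sparsification:
A Cosine Potential Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Wang, and Leung tune the degree of gradient sparsity in federated
learning with an online algorithm that observes only a noisy sign of the
derivative of its cost. Their main theorem bounds the expected regret after
$M$ rounds by $GHB\sqrt{2M}$, where $G$ bounds the derivative, $H$ measures
the noise, and $B$ is the length of the search interval. Their proof follows
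the standard analysis of online gradient descent, which produces two error
series and estimates each separately. In this paper, we give a proof in which
neither series arises. We regard the scaled error of the iterate as an angle
and track its cosine. The addition formula gives an inequality that telescopes
with no remainder, and the theorem follows because a cosine is at most one.
The proof needs no additional assumption, and it gives the slightly stronger
bound $\frac{9}{10}GHB\sqrt{2M}$.
\end{abstract}

\begin{IEEEkeywords}
Federated learning, gradient sparsification, online learning, potential
function, regret
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

In federated learning with gradient sparsification, the clients and the server
exchange only $k$ entries of the gradient per round. Lowering $k$ makes each
round cheaper but less productive, and the best value is not known in advance.
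Han, Wang, and Leung~\cite{HWL} learn it during training. In round $m$, their
algorithm estimates whether $k$ is too large or too small and moves it by
$B/\sqrt{2m}$ accordingly. Their main result~\cite[Theorem~2]{HWL} is the
expected regret bound
\begin{equation}
\E[R(M)]\le GHB\sqrt{2M}.
\label{eq:original}
\end{equation}
Their bound for exact signs~\cite[Theorem~1]{HWL} is the case $H=1$.

The proof in~\cite{HWL} tracks the squared distance to the optimum. This
creates two errors in every round, one from the square of the step and one
from the change of the step size. The first is handled by estimating
$\sum_m 1/\sqrt m$. The second is handled by summation by parts, followed by a
bound on each resulting term. It is natural to ask whether there is a measure
of progress that needs neither calculation. We show that there is, and make
the following contributions.

\begin{enumerate}
\item We prove~\eqref{eq:original} by summing a single inequality for the
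cosine of the scaled error. The proof uses no auxiliary lemma, no summation by
parts, and no estimate of a series.
\item The same proof improves~\eqref{eq:original} by the factor $9/10$, for
every $M$ and $H$.
\item We give a variant without trigonometry, which yields
exactly~\eqref{eq:original} and allows estimates anywhere in $[-1,1]$.
\end{enumerate}

\section{Related Work}
\label{sec:related}

The squared-distance analysis of online gradient descent is due to
Zinkevich~\cite{Zinkevich} and is the one given in
textbooks~\cite[Theorem~3.1]{Hazan}, \cite[Chapter~2]{OrabonaBook}. It remains
the standard route. For example, Meunier and
Hendrickx~\cite[Corollary~4.5]{MH} recently obtained the constant $\sqrt2$ for
the same step sizes by the same two summations. Bansal and Gupta~\cite{BG}
present the analysis as a potential argument, with a weighted squared distance
as the potential and an additive cost in each round. The shortest earlier
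proof of~\eqref{eq:original} that we know applies this analysis to the linear
costs defined by the estimated signs, as~\cite{HWL} does. One can also quote
the gradient descent bound as a black box, as in reductions for normalized
gradients~\cite{OrabonaNorm}, but both summations then remain inside the
quoted result.

Our argument borrows from the perceptron literature. Novikoff's convergence
proof~\cite{Novikoff} compares the component of a vector along a target
direction with its length, which grows at most like the square root of the
number of updates. The cosine of the angle to the target is the measure of
progress for the modified perceptron of Dasgupta, Kalai, and
Monteleoni~\cite{DKM}, and Yan and Zhang~\cite{YZ} bound its expected increase
under label noise. Our observation is that the algorithm of~\cite{HWL},
including its projection and its decreasing steps, can be analyzed as the
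angle of such a vector in the plane. We are not aware of an earlier proof
of~\eqref{eq:original} along these lines. The passage from costs to signs,
inequality~\eqref{eq:convex} below, is the same as in~\cite{HWL}, and we
reprove it.

\textbf{Roadmap:} Section~\ref{sec:online} states the problem and the bounds
and explains the idea. Section~\ref{sec:conclusion} concludes. The appendix
contains the complete proofs.

\section{Online Learning Using Derivative Signs}
\label{sec:online}

\subsection{Problem Formulation}

Let $\K=[k_{\min},k_{\max}]$ be an interval of length $B>0$. In round
$m=1,2,\ldots$, the learner picks $k_m\in\K$ and pays $\tau_m(k_m)$. The cost
functions $\tau_m$ may be random and may depend on the learner's choices.

\begin{assumption}[Costs]
\label{as:costs}
There are fixed $G>0$ and $k^*\in\K$ such that, for every $m$:
\begin{enumerate}[a)]
\item $\tau_m$ is convex on $\K$;
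\item $|\tau_m'(k_m)|\le G$;
\item $k^*$ minimizes $\tau_m$ on $\K$.
\end{enumerate}
Where $\tau_m$ is not differentiable, $\tau_m'(k_m)$ denotes any subgradient
satisfying~b).
\end{assumption}

This covers the setting of~\cite{HWL}. There,
$\tau_m(k)=\int_{L_m}^{L_{m-1}}t(k,l)\,dl$ is the time needed to lower the
training loss from $L_{m-1}$ to $L_m$ with sparsity $k$. By Assumption~2 of
that paper, the functions $t(\cdot,l)$ are convex and have a common minimizer,
so integration gives a) and~c). Item~b) holds by their definition of~$G$.

\begin{definition}[Regret]
Let $r_m:=\tau_m(k_m)-\tau_m(k^*)$. The regret after $M$ rounds is
$R(M):=\sum_{m=1}^M r_m$.
\end{definition}

\subsection{Using the Exact Sign}

Let $s_m:=\operatorname{sign}(\tau_m'(k_m))$, with
$\operatorname{sign}(0)=0$, and let $\mathcal P_\K$ map a real number to the
nearest point of $\K$. Algorithm~2 of~\cite{HWL} starts from any $k_1\in\K$.
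After round $m$, it receives a sign $\hat s_m$ and sets
\begin{equation}
k_{m+1}:=\mathcal P_\K\Big(k_m-\frac{B}{\sqrt{2m}}\,\hat s_m\Big).
\label{eq:update}
\end{equation}
We also use~\eqref{eq:update} to define $k_{M+1}$, which does not affect
$R(M)$.

\begin{theorem}
\label{thm:exact}
Under Assumption~\ref{as:costs}, if $\hat s_m=s_m$ for all $m$, then for every
$M\ge1$,
\[
R(M)\le\tfrac{9}{10}\,GB\sqrt{2M}.
\]
\end{theorem}

\subsection{Using an Estimated Sign}
\label{sec:estimated}

The noise model is that of~\cite[Section~IV-C]{HWL}.

\begin{assumption}[Estimates]
\label{as:noise}
There is a constant $H$ such that, for every $m$ and some $H_m\in[1,H]$,
\[
\E[\hat s_m\mid k_1,\ldots,k_m]=s_m/H_m.
\]
\end{assumption}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:costs} and~\ref{as:noise}, if
$\hat s_m\in\{-1,0,1\}$ for all $m$, then for every $M\ge1$,
\[
\E[R(M)]\le\tfrac{9}{10}\,GHB\sqrt{2M}.
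\]
In particular, \eqref{eq:original} holds.
\end{theorem}

The proof works with the angle
\begin{equation}
\theta_m:=\sqrt2\,(k_m-k^*)/B.
\label{eq:angle}
\end{equation}
The scale is chosen so that the step in round $m$ has size $1/\sqrt m$.

\emph{Remark:} The following picture motivates the proof but is not used in
it. Place a point in the plane at radius $\sqrt{m-1}$ and angle $\theta_m$,
and let it take a unit step perpendicular to its radius. As in the spiral of
Theodorus, it arrives at radius $\sqrt m$ and turns by $\arcsin(1/\sqrt m)$,
which is nearly the turn that the algorithm makes. A correct sign increases
its horizontal coordinate by $\sin|\theta_m|$, and a wrong sign decreases it
by the same amount. The expected gain therefore pays for the regret of the
round, up to a factor of order $GHB$. The total gain cannot exceed the final
radius $\sqrt M$.

\subsection{Extension to Soft Signs}

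The cosine proof uses the fact that $\hat s_m$ takes only the values $0$ and
$\pm1$. Replacing $\cos\theta$ by $1-\theta^2/4$ removes this restriction,
along with the trigonometry, and gives the original constant.

\begin{proposition}
\label{prop:soft}
Under Assumptions~\ref{as:costs} and~\ref{as:noise}, if $|\hat s_m|\le1$ for
all $m$, then~\eqref{eq:original} holds for every $M\ge1$.
\end{proposition}

\emph{Remark:} The argument of~\cite{HWL} also yields
Proposition~\ref{prop:soft}. The potential in this variant is the usual
weighted squared distance, up to sign, scale, and a deterministic shift. The
shift makes the two usual errors cancel within each round.
Theorems~\ref{thm:exact} and~\ref{thm:main} do not depend on this variant.

\section{Conclusion}
\label{sec:conclusion}

We have proved the regret bounds of~\cite{HWL}, with a smaller constant, by
showing that the expected increments of $\sqrt m\cos\theta_{m+1}$ pay for the
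regret. Elementary bounds on the sine and cosine within one round take the
place of the two summations in the standard proof. The cosine argument uses
the common minimizer and the one-dimensional decision space assumed
in~\cite{HWL}, and we make no claim for general online convex optimization. We
have not optimized the factor $9/10$. Finding the best constant is left for
future work.

\appendix

\subsection{Proof of Theorems~\ref{thm:exact} and~\ref{thm:main}}

Fix $m$, and write $a:=1/\sqrt m$ and $C:=\frac{9}{10}\sqrt2\,GHB$.

Minimality of $k^*$ and convexity give
$0\le r_m\le|\tau_m'(k_m)|\,s_m(k_m-k^*)$. Since $|\tau_m'(k_m)|\le G$, and
$s_m=0$ when the derivative vanishes, it follows that
\begin{equation}
s_m\theta_m\ge\frac{\sqrt2\,r_m}{GB}\ge0.
\label{eq:convex}
\end{equation}

As $k_m,k^*\in\K$, we have $|\theta_m|\le\sqrt2<\pi/2$. Projection onto $\K$
does not increase the distance to $k^*$, so
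$|\theta_{m+1}|\le|\theta_m-a\hat s_m|<\pi$. The cosine is even and decreases
on $[0,\pi]$, so the addition formula gives
\begin{align}
\cos\theta_{m+1}
&\ge\cos(a\hat s_m)\cos\theta_m+\sin(a\hat s_m)\sin\theta_m\nonumber\\
&\ge\sqrt{1-a^2}\,\cos\theta_m+\hat s_m\sin a\,\sin\theta_m.
\label{eq:turn}
\end{align}
The second line uses $\hat s_m\in\{-1,0,1\}$, $\cos\theta_m\ge0$, and
$\cos a=\sqrt{1-\sin^2a}\ge\sqrt{1-a^2}$.

Given $k_1,\ldots,k_m$, the last term of~\eqref{eq:turn} has mean
\begin{equation}
\frac{\sin a\,\sin(s_m\theta_m)}{H_m}
\ge\frac1H\cdot\frac{5a}{6}\cdot\frac{2s_m\theta_m}{3}
\ge\frac{a\,r_m}{C}.
\label{eq:gain}
\end{equation}
Here we applied $\sin x\ge x(1-x^2/6)$ to $a\in(0,1]$ and to
$s_m\theta_m\in[0,\sqrt2]$, and then used~\eqref{eq:convex}.

Taking expectations in~\eqref{eq:turn} and multiplying by $1/a=\sqrt m$ gives
\begin{equation}
\frac{\E[r_m]}{C}\le
\sqrt m\,\E[\cos\theta_{m+1}]-\sqrt{m-1}\,\E[\cos\theta_m].
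\label{eq:telescope}
\end{equation}
Summing over $m=1,\ldots,M$, we obtain
\[
\E[R(M)]\le C\sqrt M\,\E[\cos\theta_{M+1}]\le C\sqrt M,
\]
which is Theorem~\ref{thm:main}. If $\hat s_m=s_m$, the same lines hold with
$H_m=H=1$ and no expectations, which proves Theorem~\ref{thm:exact}.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:soft}}

Let $V_m:=1-\theta_m^2/4\in[\frac12,1]$ and $a:=1/\sqrt m$. As before,
$|\theta_{m+1}|\le|\theta_m-a\hat s_m|$, so
\begin{align*}
V_{m+1}&\ge V_m-\tfrac14a^2+\tfrac12a\hat s_m\theta_m\\
&\ge\sqrt{1-a^2}\,V_m+\tfrac12a\hat s_m\theta_m,
\end{align*}
because $\frac14a^2\le\frac12a^2V_m$ and $1-\frac12a^2\ge\sqrt{1-a^2}$. By
Assumption~\ref{as:noise} and~\eqref{eq:convex}, the last term has conditional
mean at least $a\,r_m/(\sqrt2\,GHB)$. Hence
\[
\frac{\E[r_m]}{\sqrt2\,GHB}\le
\sqrt m\,\E[V_{m+1}]-\sqrt{m-1}\,\E[V_m].
\]
Summing over $m$ and using $V_{M+1}\le1$ gives~\eqref{eq:original}.
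\hfill$\square$

\end{document}
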